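# A Short Proof of the Group-Wise Rates of Gradient Descent under Spurious Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

Lompo and Kenfack consider a softmax classifier trained by gradient descent on data with a spurious feature. Their theorem says that the expected error on a group of proportion $q$ decays like $\kappa/(qt)$. We give a short proof that works directly with the iterates: the reciprocal of the error increases by an asymptotically constant amount at each step, and these increments telescope. The proof identifies the constant as $\kappa=1/(4\alpha^2h)$, where $\alpha$ is the feature margin and $h$ the step size. It applies to every initialization, every step size, and every bounded feature distribution with margin $\alpha$.

## 1 Problem Statement

A classifier receives inputs $\mathbf x=(r,s)$ whose label $y\in\{-1,1\}$ is determined by the *relevant feature* $r$. The *spurious feature* $s$ agrees with $r$ on a majority group $\mathcal G_{\rm maj}$ and conflicts with it on a minority group $\mathcal G_{\rm min}$. The group proportions are $q_{\rm maj}=1-\varepsilon$ and $q_{\rm min}=\varepsilon$, with $0<\varepsilon<1$. Writing $p_y(\mathbf x,\theta)$ for the probability assigned to the correct label, we run gradient descent on the cross-entropy:

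$$
\theta^{t+1}=\theta^t-h\nabla\mathcal L(\theta^t),\qquad \mathcal L(\theta)=\mathbb E\big[-\ln p_y(\mathbf x,\theta)\big]. \tag{1}
$$

The expectation is over the training distribution, which may be continuous or empirical. The question is how fast the group error $\mathbb E_{\mathcal G}[1-p_y(\mathbf x,\theta^t)]$ tends to zero.

Lompo and Kenfack (n.d.), cited below as LK, announce the rates $1/((1-\varepsilon)t)$ and $1/(\varepsilon t)$ for general symmetric data in their *Theorem 1.1*. That statement is given without proof, and Appendix A shows that it fails at that level of generality. The result they prove, and the subject of this paper, is their *Theorem 1.3*, which concerns the following model.

### Simplified Statement

Let $\mathbf x=(r,s)\in\mathbb R^2$ and $y=\operatorname{sign}(r)$, with

$$
s=r\ \text{ on }\mathcal G_{\rm maj},\qquad s=-r\ \text{ on }\mathcal G_{\rm min}.
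$$

The predicted probabilities are

$$
\begin{bmatrix}p_{-1}(\mathbf x,\theta)\\ p_1(\mathbf x,\theta)\end{bmatrix}
=\operatorname{Softmax}\begin{bmatrix}\theta_1r+\theta_2s\\ \theta_3r+\theta_4s\end{bmatrix}. \tag{2}
$$

**Assumption 1.1.** There are $0<\alpha\le\beta<\infty$ such that, within each group, $R:=|r|$ lies in $[\alpha,\beta]$ and $\mathbb P(R<a)>0$ for every $a>\alpha$.

This contains the setting of LK (*Assumption 1.2*), where $R$ has density $1/(z\ln(\beta/\alpha))$ on $[\alpha,\beta]$, $\alpha>1$, and the initialization is constrained.

**Theorem 1.2.** *Under Assumption 1.1, fix any $\theta^0\in\mathbb R^4$ and any $H>0$. For either group $\mathcal G$, with proportion $q$,*

$$
\mathbb E_{\mathcal G}\big[1-p_y(\mathbf x,\theta^t)\big]=\frac{1+o(1)}{4\alpha^2\,q\,h\,t}\qquad\text{as }qht\to\infty, \tag{3}
$$

*uniformly in $h\in(0,H]$ and $\varepsilon\in(0,1)$.*

Holding $h$ and $\varepsilon$ fixed gives the conclusion of LK (*Theorem 1.3*), with explicit constants.

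**Corollary 1.3.** *For every $h>0$, with $\kappa_{\rm maj}=\kappa_{\rm min}=1/(4\alpha^2h)$,*

$$
\mathbb E_{\mathcal G_{\rm maj}}\big[1-p_y(\mathbf x,\theta^t)\big]=\frac{\kappa_{\rm maj}}{(1-\varepsilon)t}+o\Big(\frac1t\Big),\qquad
\mathbb E_{\mathcal G_{\rm min}}\big[1-p_y(\mathbf x,\theta^t)\big]=\frac{\kappa_{\rm min}}{\varepsilon t}+o\Big(\frac1t\Big).
$$

LK also impose a condition linking $h$ to $t$. We do not need it, and Remark 2.4 explains how (3) covers the regime it describes.

The only earlier proof we know is that of LK. It compares the iterates with two differential equations, using Grönwall's inequality and a global error bound for Euler's method. It then inverts a primitive with the Lambert $W$ function and evaluates a Laplace integral. Our proof needs none of these steps, because it never solves for the parameters. We keep LK's reduction to one scalar per group, and derive it afresh in Lemma 2.1.

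Two other ideas are borrowed. Taking reciprocals and averaging the increments is the classical treatment of recurrences $x_{t+1}=x_t-ax_t^2+o(x_t^2)$; see de Bruijn (1958, *Chapter 8*) and Perrin (n.d.). The dominance of the samples of smallest margin is the mechanism behind Soudry et al. (2018, *Theorems 3–4*). Their results, like the $O(1/t)$ bound of Wu et al. (2023) for arbitrary step sizes, concern finite datasets and do not cover LK's continuous distribution. Tsiolis et al. (2026, *Section 2.1*) track class probabilities directly in a related model, gradient flow with one orthonormal point per class. None of these results is used below.

## 2 Proof of Statement

### 2.1 Decoupling of the Groups

Set $\sigma=1$ for the majority and $\sigma=-1$ for the minority, and let $v_\sigma=(-1,-\sigma,1,\sigma)$.

**Lemma 2.1.** *Fix a group $\mathcal G$ with sign $\sigma$ and proportion $q$. Put $m_t=\langle v_\sigma,\theta^t\rangle$ and $c=4qh$. On this group,*

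$$
1-p_y(\mathbf x,\theta^t)=u_t:=\frac1{1+e^{m_tR}},\qquad\text{and}\qquad m_{t+1}=m_t+c\,\mathbb E_{\mathcal G}[Ru_t]. \tag{4}
$$

*Proof.* Since $s=\sigma r$ and $yr=R$, the correct logit in (2) minus the other logit equals $\langle v_\sigma,\theta\rangle R$. This gives the first formula. The loss of the sample is $\ln(1+e^{-\langle v_\sigma,\theta\rangle R})$, whose gradient at $\theta^t$ is $-Ru_tv_\sigma$. Now take the inner product of (1) with $v_\sigma$. The other group contributes nothing because $\langle v_1,v_{-1}\rangle=0$, and $\|v_\sigma\|^2=4$ gives the second formula. $\square$

From now on the group is fixed, and $\mathbb E$ and $\mathbb P$ are conditional on it. Define

$$
E_t=\mathbb E[u_t],\qquad \rho_t=\frac{\mathbb E[Ru_t]}{E_t}\in[\alpha,\beta],\qquad \delta_t=m_{t+1}-m_t=c\,\rho_tE_t>0 .
$$

Thus $E_t$ is the group error, and $\rho_t$ is the mean of $R$ when each sample is weighted by its error. With $C=4H$, we must show that $1/E_t\sim\alpha^2ct$ as $ct\to\infty$, uniformly in $c\in(0,C]$.

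### 2.2 Learning Dynamics

**Lemma 2.2.** *As $ct\to\infty$, uniformly in $c\in(0,C]$,*

$$
m_t\to\infty,\qquad \delta_t\to0,\qquad \rho_t\to\alpha .
$$

*Proof.* The sequence $m_t$ is increasing. If $m_t\le M$ for some $M\ge0$, then each of the first $t$ steps is at least $c\alpha/(1+e^{\beta M})$, so $ct\le(M-m_0)(1+e^{\beta M})/\alpha$. Hence $m_t\to\infty$ uniformly. Once $m_t\ge0$, we have $\delta_t\le C\beta e^{-\alpha m_t}$, which tends to $0$.

For the last limit, fix $\alpha<a<b$. When $m_t\ge0$, we have $u_t\ge\frac12e^{-am_t}$ on $\{R<a\}$ and $u_t\le e^{-bm_t}$ on $\{R>b\}$. Splitting $\mathbb E[Ru_t]$ at $R=b$ gives

$$
\alpha\le\rho_t\le b+\frac{\beta e^{-bm_t}}{E_t}\le b+\frac{2\beta\,e^{-(b-a)m_t}}{\mathbb P(R<a)} .
$$

The right side tends to $b$, and $b$ can be taken arbitrarily close to $\alpha$. $\square$

### 2.3 One Step of the Reciprocal Error

**Proposition 2.3.** *For every $t\ge0$, the increment $d_t:=\dfrac1c\Big(\dfrac1{E_{t+1}}-\dfrac1{E_t}\Big)$ satisfies*

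$$
(1-e^{-\alpha m_t})\,\rho_t\rho_{t+1}\;\le\;d_t\;\le\;e^{\beta\delta_t}\,\rho_t\rho_{t+1}. \tag{5}
$$

*Proof.* Subtracting the two fractions gives the identity

$$
u_t-u_{t+1}=(1-u_t)\,(e^{\delta_tR}-1)\,u_{t+1}.
$$

We have $u_t\le e^{-\alpha m_t}$, trivially so if $m_t<0$. Together with $x\le e^x-1\le xe^x$ for $x\ge0$, this yields

$$
(1-e^{-\alpha m_t})\,\delta_tRu_{t+1}\;\le\;u_t-u_{t+1}\;\le\;e^{\beta\delta_t}\,\delta_tRu_{t+1}.
$$

Take expectations, note that $\delta_t\,\mathbb E[Ru_{t+1}]=c\,\rho_t\rho_{t+1}E_tE_{t+1}$, and divide by $cE_tE_{t+1}$. $\square$

### 2.4 Conclusion of the Proof

*Proof of Theorem 1.2.* By Lemma 2.2, both bounds in (5) tend to $\alpha^2$. So for each $\tau>0$ there is an $S>0$, independent of $c$, such that $|d_k-\alpha^2|\le\tau$ whenever $ck\ge S$.

At most $S/c+1$ indices have $ck<S$. For these, (5) and $0<\delta_k\le C\beta$ place both $d_k$ and $\alpha^2$ in $[0,K]$, where $K=\beta^2e^{C\beta^2}$. The telescoping sum $1/E_t=1/E_0+c\sum_{k<t}d_k$ therefore gives

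$$
\Big|\frac1{E_t}-\alpha^2ct\Big|\le\frac1{E_0}+K(S+C)+\tau\,ct .
$$

Divide by $ct$, let $ct\to\infty$, and then let $\tau\to0$. Since $c=4qh$, this proves (3). $\square$

**Remark 2.4 (On the step-size condition).** Condition (9) of LK has the form $h\le A\ln t/t$, where $A$ depends on $\alpha,\beta,\varepsilon$ and an auxiliary parameter. For fixed $h$ it holds for only finitely many $t$, so their asymptotic statement has two possible readings. Theorem 1.2 covers both.

(i) *The step size is fixed and $t\to\infty$.* The condition must then be dropped, and the result is Corollary 1.3.

(ii) *The step size $h_T$ is chosen for a horizon $T$,* with $h_T\le A\ln T/T$ and $h_TT\to\infty$, as in LK (*Remark 2.5*). These step sizes are bounded, so (3) gives the error at time $T$ as $(1+o(1))\,\kappa/(qT)$, with $\kappa=1/(4\alpha^2h_T)$.

In (ii), the dependence of $\kappa$ on the step size cannot be removed. Indeed, $d_k\le K$ gives $1/E_T\le1/E_0+4Kh_TT=O(\ln T)$.

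## 3 Generalization Gap

Let $\mathcal L_{\rm bal}$ be the cross-entropy on a test distribution that keeps the law within each group but gives both groups weight $1/2$.

**Corollary 3.1.** *For fixed $\varepsilon$, as $ht\to\infty$ with $h\le H$,*

$$
\mathcal L_{\rm bal}(\theta^t)=\frac{1+o(1)}{8\alpha^2\,\varepsilon(1-\varepsilon)\,h\,t}.
$$

*Proof.* On each group, $u_t\le-\ln(1-u_t)\le u_t/(1-u_t)$ and $u_t\le e^{-\alpha m_t}\to0$. The group loss is therefore $(1+o(1))E_t$. Average (3) over $q=\varepsilon$ and $q=1-\varepsilon$. $\square$

The case $\alpha=\beta=1$ gives the approximation stated in LK (*Section 3*).

## References

N. G. de Bruijn. *Asymptotic Methods in Analysis*. North-Holland, 1958.

Boammani Aser Lompo and Patrik Kenfack. Impact of spurious correlation on gradient descent dynamics and generalization. Manuscript, n.d.

Daniel Perrin. Les suites récurrentes à convergence lente. Lecture notes, Université Paris-Saclay, n.d.

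Daniel Soudry, Elad Hoffer, Mor Shpigel Nacson, Suriya Gunasekar, and Nathan Srebro. The implicit bias of gradient descent on separable data. *Journal of Machine Learning Research*, 19, 2018. arXiv:1710.10345.

Konstantinos Christopher Tsiolis, Denny Wu, Christos Thrampoulidis, and Murat A. Erdogdu. SGD in multiclass logistic regression: Sequential learning and scaling laws. arXiv:2609.07868, 2026.

Jingfeng Wu, Vladimir Braverman, and Jason D. Lee. Implicit bias of gradient descent for logistic regression at the edge of stability. *Advances in Neural Information Processing Systems*, 2023. arXiv:2305.11788.

## Appendix

### A Failure of the Rates for General Symmetric Data

LK (*Theorem 1.1*) assume only a symmetric distribution with finite second moment, whose groups are separated by a continuous alignment function $b(r,s)$. The following example shows that these hypotheses do not imply the two rates, even for the model (2). It plays no part in the proof above.

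Let $z_{\rm maj}=(5,1)$ and $z_{\rm min}=(1,-1)$. In each group $g$, take $\mathbf x=\pm z_g$ with equal probabilities, and let $y=\operatorname{sign}(r)$. This distribution is bounded and invariant under $\mathbf x\mapsto-\mathbf x$. The alignment $b(r,s)=rs$ exceeds $1/2$ on the majority and is below $-1/2$ on the minority.

**Proposition A.1.** *For these data, any $h>0$ and any $\theta^0$, the group errors $E_t^{\rm maj}$ and $E_t^{\rm min}$ cannot both be of exact order $1/t$.*

*Proof.* Put $w=(\theta_3-\theta_1,\theta_4-\theta_2)$. Then $E_t^g=1/(1+e^{\langle w^t,z_g\rangle})$, and (1) becomes

$$
w^{t+1}=w^t+2h\big[(1-\varepsilon)E_t^{\rm maj}z_{\rm maj}+\varepsilon E_t^{\rm min}z_{\rm min}\big].
$$

The vector $n=z_{\rm maj}-2z_{\rm min}=(3,3)$ satisfies $\langle n,z_{\rm maj}\rangle>0$ and $\langle n,z_{\rm min}\rangle=0$. Hence $\langle w^t,n\rangle$ is increasing, and

$$
E_t^{\rm maj}\le e^{-\langle w^t,z_{\rm maj}\rangle}\le e^{-\langle w^0,n\rangle}\,e^{-2\langle w^t,z_{\rm min}\rangle}
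=e^{-\langle w^0,n\rangle}\Big(\frac{E_t^{\rm min}}{1-E_t^{\rm min}}\Big)^2 .
$$

So $E_t^{\rm min}=O(1/t)$ forces $E_t^{\rm maj}=O(1/t^2)$. $\square$
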